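# Budgeted Adaptive Complexity Model Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive complexity model predictive control (MPC) uses a complex model at some knots of the horizon and a simple model at the others. Its stability theorem assumes that this choice is admissible at every step. We show that the original update rule can break that assumption, and we give a controller that does not need it. After one initial complex solve, it solves one problem per step with at most $m$ complex interior knots. Under standard terminal conditions it is nominally stable on the whole feasible set of complex MPC, for every simple model and every $m$.

Suppose an unknown schedule of at most $d$ knots per horizon contains a violated knot for every $r$ intervals on which a returned plan violates the complex model. If $m\ge rd$, then for fixed $r,d$ and horizon $N$, the suitably tuned controller rejects $O(\log N)$ plans per knot of that schedule. When the mixed problems are globally solved relaxations, every other step is exactly optimal for complex MPC. The threshold is sharp for deterministic schedulers that learn from returned plans: $m<rd$ can force $\Omega(N/(rd))$ inadmissible solves.

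## I. Introduction

Predictive controllers for agile robots need long horizons to anticipate obstacles and detailed models to get past them. Often the detail matters only at a few instants, such as takeoff and landing. Adaptive complexity MPC (ACMPC), introduced by Norby, Tajbakhsh, Yang and Johnson [1], exploits this by mixing a simple template with a complex anchor [2] along the horizon.

The main theorem of that work [1, Thm. 6] gives asymptotic stability provided that the set of simplified knots is admissible at every step [1, Assumption 3]. Its proof also requires that projecting onto the template does not raise the cost [1, Assumption 4]. Admissibility, however, depends on a solution that has not been computed when the knots are chosen. The theorem also does not limit the number of complex knots or compare the input with that of complex MPC.

We address these points by proving three claims.

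1. Under standard terminal conditions, a modified controller is nominally stable without either assumption and under any cap $m$ on the complex knots. Some modification is needed, since the original update can violate the constraints of a linear system.
2. If an unknown schedule of $d$ knots intercepts the violations of the complex model at ratio $r$ (Definition 2), then $m\ge rd$ knots suffice to make the number of rejected plans per scheduled knot logarithmic in the horizon. For globally solved relaxations, all remaining steps are optimal for complex MPC.
3. In the worst case, no deterministic scheduler that learns only from returned plans achieves this with $rd-1$ knots.

The first claim follows from a known safeguard of suboptimal MPC. A safeguard alone might discard every new plan, so the main contributions are the second and third claims. For globally solved relaxations we also give a variant that finds its own budget and reproduces complex MPC at every step, under any disturbances that keep the complex problem feasible.

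Section II reviews earlier work and Section III fixes notation. Section IV defines the controller, which Section V analyzes. Section VI relates the results to legged systems, and Sections VII and VIII give limitations and conclusions.

## II. Related Work

Model hierarchy predictive control uses a detailed model early in the horizon and a reduced one later [3], and the split can be optimized [4]. Reduced-order MPC obtains full-order guarantees from error tubes [5], [6] or from timescale separation [7]. Asadi and Sharma [8] adapt the model order online and prove recursive feasibility and safety. They use one order for the whole prediction and may need the full order. We choose the model knot by knot, under a hard cap, and bound how often the choice fails.

Constraint removal preserves the optimizer of linear MPC by discarding constraints certified to be unnecessary [9]–[11], and [11] also quantifies how many remain. Our bounds need neither linearity nor convexity, and they are relative to a schedule chosen in hindsight. Solving a low-dimensional relaxation and refining it where it fails is the idea of planning with adaptive dimensionality [12]. Alabi et al. [13] prove mistake bounds for learning which constraints or edges to prune in repeated computations.

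Our tools are borrowed. Keeping the shifted plan unless a better one is found is suboptimal MPC [14], used with reduced decision spaces in [15]. The terminal reset follows [16]. Raising the weights of violated constraints is due to Clarkson [17] and is related to Winnow [18]. Brönnimann and Goodrich [19] combined it with weighted nets to find hitting sets. The mixing step is the fixed-share device of Herbster and Warmuth [20]. Online hitting of single intervals, with points that are never removed, is studied in [21]. To our knowledge, the receding-horizon guarantee and the exact threshold $m=rd$ are new.

## III. Preliminaries

The complex system is $x_{k+1}=f(x_k,u_k)$ on Euclidean state and input spaces. Pairs $z=(x,u)$ must lie in $\mathcal Z_f=\mathcal X_f\times\mathcal U_f$. The stage cost is $V_I$, the terminal cost is $V_T$, and the terminal set is $\mathcal X_T\subseteq\mathcal X_f$.

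**Assumption 1.** There are $\alpha_L,\alpha_T\in\mathcal K_\infty$ such that the following hold.

(A) The sets $\mathcal X_f,\mathcal U_f,\mathcal X_T$ are compact, the maps $f,V_I,V_T$ are continuous, and $V_I(x,u)\ge\alpha_L(|x|)$ on $\mathcal Z_f$.

(B) The set $\mathcal X_T$ contains the ball of some radius $\eta>0$ about the origin, and $0\le V_T(x)\le\alpha_T(|x|)$ on $\mathcal X_T$.

(C) Some $u_T:\mathcal X_T\to\mathcal U_f$ satisfies, for all $x\in\mathcal X_T$,
$$f(x,u_T(x))\in\mathcal X_T,\qquad V_T(f(x,u_T(x)))-V_T(x)\le -V_I(x,u_T(x)).$$

These are the usual conditions for complex MPC [22], and they do not involve the simple model. The decrease in (C) is the one used in the proof of [1, Prop. 5]. The ball in (B) is not listed in [1], and we use it only for the upper Lyapunov bound.

Fix a horizon $N\ge2$ and let $H=\{1,\dots,N-1\}$ be the interior knots. A *plan* from $x$ is a sequence $\mathbf z=(z_0,\dots,z_{N-1},\xi_N)$, with $z_i=(\xi_i,\mu_i)$, such that
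$$\xi_0=x,\qquad z_0\in\mathcal Z_f,\qquad \xi_N=f(z_{N-1})\in\mathcal X_T .$$
Its cost and its *violation set* are
$$J(\mathbf z)=\sum_{i=0}^{N-1}V_I(z_i)+V_T(\xi_N),\qquad W(\mathbf z)=\{i\in H:\ \xi_i\ne f(z_{i-1})\ \text{or}\ z_i\notin\mathcal Z_f\}.$$

A plan is *admissible* if $W(\mathbf z)=\emptyset$. The complex problem $\mathrm{OCP}(x)$ minimizes $J$ over admissible plans from $x$. Its value is $V^*(x)$, and $\mathcal X_N$ is the set of states at which it is feasible.

At step $k$ we identify knot $i$ with the time $k+i$, so sets of knots become subsets of $H_k=\{k+1,\dots,k+N-1\}$. We write $\rho(W)$ for the number of maximal intervals of consecutive integers in $W$, and we put
$$\Lambda=1+2\ln N .$$

## IV. Budgeted Adaptive Complexity MPC

### A. Algorithm Overview

The controller keeps an admissible plan, called the incumbent, and a weight for each time in the horizon. It places complex knots at the quantiles of the weights and solves the resulting mixed problem. A cheaper admissible plan replaces the incumbent. A cheaper inadmissible plan is rejected, and the times at which it fails gain weight. Knots can therefore both enter and leave the complex set.

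### B. Mixed Optimal Control Problem

A *mixed model* assigns to each state $x$ and each complex set $C\subseteq H$ a set $\mathcal F(x,C)$ of plans from $x$ such that
$$W(\mathbf z)\cap C=\emptyset\quad\text{for all }\mathbf z\in\mathcal F(x,C).\tag{1}$$
The problem $\mathrm{ACOCP}(x,C)$ minimizes $J$ over $\mathcal F(x,C)$. Unless stated otherwise, the solver may return any member of this set or report failure.

The problem in [1], written in lifted coordinates with simplicity set $H\setminus C$, satisfies (1). Indeed, each of its complex knots obeys the complex constraints and is reached by applying $f$ to the preceding lifted pair. This holds for any simple dynamics $f^s$, simple constraint set $\mathcal Z^s_f$, reduction $\psi=(\psi_x,\psi_u)$, and lift $\psi^\dagger$ with $\psi\circ\psi^\dagger=I$.

For statements about optimality we need more.

**Definition 1 (Optimism).** A mixed model is *optimistic* if for each $x\in\mathcal X_N$ there is a set $\mathcal R(x)$ of plans, containing all admissible ones, such that for every $C$,
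$$\mathcal F(x,C)=\{\mathbf z\in\mathcal R(x):W(\mathbf z)\cap C=\emptyset\},$$
the minimum of $J$ over this set is attained, and the solver returns a global minimizer.

If the simple model only omits constraints, the problem in [1] has this form. More generally, suppose that
$$\psi(\mathcal Z_f)\subseteq\mathcal Z_f^s,\qquad \psi_x\circ f=f^s\circ\psi\ \text{ on }\mathcal Z_f.\tag{2}$$
Then $\mathcal R(x)$ can be taken as the plans with $\psi(z_i)\in\mathcal Z^s_f$ and $\psi_x(\xi_{i+1})=f^s(\psi(z_i))$ for all $i<N$.

In this construction, if neither $i$ nor $i+1$ belongs to $C\cup\{0,N\}$, the constraints depend on $z_i$ only through $\psi(z_i)$. When $\psi^\dagger$ selects a cheapest point in each fiber of $\psi$, we may replace such a $z_i$ by $\psi^\dagger(\psi(z_i))$ without raising the cost. At most $2|C|+2$ pairs then need complex coordinates. Unlike in [1], the hidden components just before a complex knot are free.

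### C. Conditions on the Comparison Schedule

Let $\mathcal W(x)$ be the family of nonempty violation sets of plans that the solver can return at $x$, over all $C$.

**Definition 2 (Guard).** For an integer $r\ge1$, a set $D\subseteq H$ is an *$r$-guard* at $x$ if
$$\rho(W)\le r\,|W\cap D|\quad\text{for all }W\in\mathcal W(x).$$

For example, $D$ is a 1-guard if every maximal interval of violation contains a knot of $D$. In particular, $H$ is always a 1-guard.

We call $D$ *sufficient* at $x$ if every minimizer of $\mathrm{ACOCP}(x,D)$ is admissible. For the problem in [1] with unique minimizers, [1, Assumption 3] implies that the complex set in use is sufficient. Lemma 3 shows that sufficient sets of optimistic models are guards. The controller is never given a guard, and its stability does not depend on one.

### D. Formal Definition of the Algorithm

Fix a budget $m\ge1$ and a factor $\beta>1$. The scheduler holds a probability vector $w$ on $H_k$ and has three operations.

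- **Select.** Return $C=\{t_1,\dots,t_m\}$, where $t_j$ is the least $t$ with $\sum_{s\le t}w(s)\ge j/(m+1)$. Repetitions are allowed.
- **Boost($W$).** Multiply the weights on $W$ by $\beta$ and renormalize.
- **Advance.** Give the weight of the departing time $k+1$ to the entering time $k+N$. Then replace each $w(t)$ by $(1-\frac1N)w(t)+\frac1{N(N-1)}$.

**Algorithm 1.** At $k=0$, let $\mathbf z^0$ solve $\mathrm{OCP}(x_0)$, apply its first input, and make $w$ uniform on $H_1$. For $k=1,2,\dots$:

1. Form the incumbent $\tilde{\mathbf z}$ by shifting $\mathbf z^{k-1}$ and appending one step of $u_T$. If $x_k\in\mathcal X_T$ and the $N$-step rollout of $u_T$ is cheaper, use that rollout instead.
2. Select $C$ and call the solver once on $\mathrm{ACOCP}(x_k,C)$, obtaining $\mathbf y$.
3. If the solver fails or $J(\mathbf y)\ge J(\tilde{\mathbf z})$, set $\mathbf z^k=\tilde{\mathbf z}$.
4. If $J(\mathbf y)<J(\tilde{\mathbf z})$ and $W(\mathbf y)=\emptyset$, set $\mathbf z^k=\mathbf y$.
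5. If $J(\mathbf y)<J(\tilde{\mathbf z})$ and $W(\mathbf y)\neq\emptyset$, set $\mathbf z^k=\tilde{\mathbf z}$ and Boost($W(\mathbf y)$). This is a *rejection*.
6. Apply the first input $u_k$ of $\mathbf z^k$ and Advance.

## V. Theoretical Analysis

We first show why admissibility must be checked before a plan is used. We then prove stability, count the rejections, and combine the two in the main theorem. The last two subsections treat disturbances and sharpness.

### A. Loss of Admissibility

In [1, Lemma 7], admissibility is propagated by identifying the new optimizer with the shifted old one. The shifted plan is feasible, but it need not be optimal.

**Proposition 1.** *There is a linear system with quadratic costs and polytopic constraints, and a simple model with identical dynamics, for which [1, Algorithm 1] starts from an admissible simplicity set and reaches $x_2\notin\mathcal X_f$. The example satisfies Assumption 1 and [1, Assumptions 1, 2 and 4].*

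*Proof.* See Appendix A. ∎

This does not contradict the conditional statement of [1, Thm. 6]. It shows that the update rule does not guarantee the hypothesis of that theorem.

### B. Feasibility and Stability

**Proposition 2.** *Suppose Assumption 1 holds. There is $\alpha_U\in\mathcal K_\infty$ such that, for every mixed model and every $x_0\in\mathcal X_N$, all plans $\mathbf z^k$ of Algorithm 1 are admissible and $V_k=J(\mathbf z^k)$ satisfies*
$$\alpha_L(|x_k|)\le V_k\le\alpha_U(|x_k|),\qquad V_{k+1}\le V_k-V_I(x_k,u_k).\tag{3}$$

*Proof.* We follow [14], [16]. If $\mathbf z^k$ is admissible, then by (C) its shift is admissible from $x_{k+1}$ and costs at most $V_k-V_I(x_k,u_k)$. Summing (C) shows that the terminal rollout from $x\in\mathcal X_T$ is admissible and costs at most $V_T(x)$. The algorithm replaces the shift only by a cheaper admissible plan. Induction gives admissibility and the decrease in (3).

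The lower bound holds because all cost terms of an admissible plan are nonnegative. For the upper bound, let $\bar V=N\max_{\mathcal Z_f}V_I+\max_{\mathcal X_T}V_T$. If $x_k\in\mathcal X_T$, then $V_k\le V_T(x_k)$, by step 1 for $k\geq 1$ and by optimality for $k=0$. Otherwise $|x_k|\ge\eta$ and $V_k\le\bar V$. Hence $\alpha_U(s)=\alpha_T(s)+\bar Vs/\eta$ works. ∎

### C. Optimality and the Number of Rejections

The next lemma adapts the basis argument of [17]. It requires no convexity.

**Lemma 3.** *Let the mixed model be optimistic and let $x\in\mathcal X_N$. Every returned plan costs at most $V^*(x)$. Every sufficient set meets every member of $\mathcal W(x)$, and is therefore an $r$-guard if those members have at most $r$ intervals each.*

*Proof.* Each $\mathcal F(x,C)$ contains all admissible plans, which gives the first statement. If $D$ is sufficient, the minimum over $\mathcal F(x,D)$ is attained by an admissible plan and so equals $V^*(x)$.

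Let $\mathbf y$ be returned for some $C$, and suppose $W(\mathbf y)\cap D=\emptyset$. Then $\mathbf y\in\mathcal F(x,D)$ and $J(\mathbf y)\le V^*(x)$. So $\mathbf y$ is a minimizer for $D$, and therefore $W(\mathbf y)=\emptyset$. ∎

The counting argument places no condition on how the state evolves.

**Lemma 4.** *Run the scheduler with fixed $m,\beta$ over steps $k_0,\dots,k_1$, starting at a moment when all weights are at least $N^{-2}$ and advancing between steps. Allow any number of boosts in step $k$, each on a member of $\mathcal W(x_k)$ disjoint from the set selected by the current weights. Let $D_k\subseteq H_k$ be $r$-guards at $x_k$ with $|D_k|\le d$, and put*
$$\Delta=|D_{k_0}|+\sum_{k=k_0+1}^{k_1}|D_k\setminus D_{k-1}|,\qquad \gamma=\ln\beta-(\beta-1)\frac{rd}{m+1}.\tag{4}$$
*If $\gamma>0$, there are at most $\Delta\Lambda/\gamma$ boosts.*

*Proof.* We first show that an interval $[a,b]$ avoiding the selected set has weight at most $1/(m+1)$. Let $G$ be the cumulative weight, and suppose $G(b)-G(a-1)>1/(m+1)$. The least multiple $j/(m+1)$ exceeding $G(a-1)$ is then smaller than $G(b)\le1$. Thus $1\le j\le m$ and $t_j\in[a,b]$, a contradiction.

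Now consider any finite initial sequence of boosts. Let the $j$th act on $W_j$ in step $k(j)$, and put $h_j=|W_j\cap D_{k(j)}|$. The guard property gives $h_j\ge1$ and $\rho(W_j)\le rh_j$. The normalizing factor $Z_j=1+(\beta-1)w(W_j)$ therefore satisfies
$$0\le\ln Z_j\le(\beta-1)\frac{rh_j}{m+1}.\tag{5}$$

Define a *stay* to be a time $t$ together with a maximal interval of steps during which $t\in D_k$. There are $\Delta$ stays. At the start of a stay $w(t)\ge N^{-2}$, either by hypothesis or by the preceding Advance. A stay contains fewer than $N$ advances, and together they multiply $w(t)$ by at least $(1-1/N)^{N-1}\ge e^{-1}$. Since $w(t)\le1$ at all times,
$$\sum_{j\text{ during the stay}}\big(\mathbf 1[t\in W_j]\ln\beta-\ln Z_j\big)\le\Lambda .$$

Sum this over all stays. Boost $j$ occurs during at most $d$ stays, and exactly $h_j$ of them have $t\in W_j$. By (5),
$$\Delta\Lambda\ \ge\ \sum_j\big(h_j\ln\beta-d\ln Z_j\big)\ \ge\ \gamma\sum_jh_j .$$
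Each $h_j$ is at least one, which proves the bound. ∎

We can now state the main result.

**Theorem 5.** *Suppose Assumption 1 holds. Run Algorithm 1 on the nominal system from $x_0\in\mathcal X_N$, with any mixed model, any $m\ge1$ and any $\beta>1$.*

*(a) Each step $k\ge1$ uses one solve with at most $m$ complex interior knots. The constraints hold at all times, the origin is asymptotically stable with region of attraction $\mathcal X_N$, and*
$$\sum_{k\ge0}V_I(x_k,u_k)\le V^*(x_0).$$

*(b) Let $D_1,\dots,D_T$ be $r$-guards at $x_1,\dots,x_T$ with at most $d\ge1$ elements each, and define $\Delta$ by (4). If $q=rd/(m+1)<1$ and $\beta=1/q$, the number of rejections up to step $T$ is at most*
$$\frac{\Delta\,(1+2\ln N)}{\ln(1/q)-1+q}.\tag{6}$$
*If $q\le1/2$, the choice $\beta=2$, which does not depend on $r$ or $d$, gives at most $6\Delta(1+2\ln N)$ rejections.*

*(c) If the mixed model is optimistic, then $\mathbf z^k$ solves $\mathrm{OCP}(x_k)$ at every step without a rejection. Moreover, (b) applies to every sequence of sufficient sets, with $r$ any bound on the number of intervals in the members of the families $\mathcal W(x_k)$.*

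*Proof.* (a) Proposition 2 gives constraint satisfaction and $x_k\in\mathcal X_N$. Summing the decrease in (3) gives the cost bound. For $k\ge j$, (3) also gives $|x_k|\le\alpha_L^{-1}(\alpha_U(|x_j|))$, which is stability. Among the first $K$ steps, some $j$ has $\alpha_L(|x_j|)\le\bar V/K$. Hence $x_k\to0$ uniformly over $\mathcal X_N$.

(b) By (1), each rejection is a boost of the kind allowed in Lemma 4. For $\beta=1/q$ we have $\gamma=\ln(1/q)-1+q>0$. For $\beta=2$ and $q\le1/2$ we have $\gamma\ge\ln2-\frac12>\frac16$.

(c) At a step $k\ge1$ without a rejection, $\mathbf z^k$ is admissible and $J(\mathbf z^k)\le J(\mathbf y)\le V^*(x_k)$ by Lemma 3. The last statement is also Lemma 3. ∎

Part (a) gives the stability conclusion of [1, Thm. 6] without its Assumptions 3 and 4, on the set of all states that have an admissible plan. Parts (b) and (c) have no counterpart there.

The condition $q<1$ is exactly $m\ge rd$. A guard time is counted only once in $\Delta$ while it remains in the guard, which can be for $N-1$ steps. Thus, for guards of the form $D_k=D\cap H_k$ and $m+1\ge2rd$, the long-run fraction of rejections is $O(d\ln N/N)$.

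### D. Disturbances and an Unknown Budget

After a disturbance the incumbent may no longer be admissible. For optimistic models we can dispense with the incumbent, the initial complex solve, and the choice of $m$.

**Algorithm 2.** Take $\beta=2$ and divide time into epochs of $N$ steps. Begin each epoch with $m=1$, uniform weights, and a counter $c=0$. At the measured state $x_k$:

1. Select $C$ and solve $\mathrm{ACOCP}(x_k,C)$, obtaining $\mathbf y$.
2. If $\mathbf y$ is admissible, apply its first input, Advance, and end the step.
3. Otherwise Boost($W(\mathbf y)$) and increase $c$ by one. If $c>6(m+1)\Lambda$, replace $m$ by $2m+1$, make the weights uniform, and set $c=0$. Return to 1.

**Theorem 6.** *Let the mixed model be optimistic and let $(x_k)$ be any sequence in $\mathcal X_N$. Then every step of Algorithm 2 ends with a solution of $\mathrm{OCP}(x_k)$.*

*Suppose that during some epoch there is a set $D$ of times such that each $D\cap H_k$ is an $r$-guard at $x_k$ with at most $d\ge1$ elements. Then every solve in that epoch has fewer than $4rd$ complex interior knots, and the average number of solves per step is at most*
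$$1+\frac{56\,rd\,(1+2\ln N)}{N}.$$

*Proof.* The first and last horizons of an epoch together cover all its horizons. Hence $\Delta\le2d$ on any part of the epoch.

Write $M=m+1$. Once $M\ge2rd$, Lemma 4 applies from the most recent reset with $\gamma>1/6$. It gives $c\le12d\Lambda\le6M\Lambda$, so the budget is not raised again. The values of $M$ are therefore distinct powers of two below $4rd$, and their sum is below $8rd$.

Each value accounts for at most $6M\Lambda+1\le7M\Lambda$ inadmissible solves. This gives at most $56rd\Lambda$ in the epoch, in addition to the $N$ admissible solves.

Taking $D$ to be all times, with $r=1$ and $d=N-1$, shows that every step terminates. By Lemma 3, its final plan is optimal. ∎

Every trajectory of Algorithm 2 in $\mathcal X_N$ is thus a trajectory of complex MPC under the same disturbances. Any stability, robustness or performance guarantee that holds for complex MPC, regardless of how ties are broken, carries over with the same constants.

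### E. Sharpness of the Budget

Consider any deterministic scheduler that chooses complex sets of size at most $m$, with any number of solves per step. It may know the dynamics, costs, terminal data, simple model, current state, and the solution of $\mathrm{OCP}(x_0)$. Otherwise it learns about the complex constraints only from returned plans and their violation sets.

**Theorem 7.** *Let $r,d,m\ge1$ be integers, let $N\ge64\max(m,rd)^2$ be even, and put*
$$F=\begin{cases}\left\lfloor \dfrac{N}{4rd}\right\rfloor,& m<rd,\\[3mm] \left\lceil\dfrac{d\ln N}{8\ln(3m/(rd))}\right\rceil,& m\ge rd.\end{cases}$$
*For every such scheduler there are a system satisfying Assumption 1, an optimistic mixed model, a state $x_0\in\mathcal X_N$, and a set $D$ of $d$ times with the following properties.*

1. *The system has three states, linear dynamics, quadratic costs, and a nonconvex state constraint.*
2. *At every step $k<N/2$, the set $D$ is sufficient and is an $r$-guard.*
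3. *Each of the first $F$ solves, if made at a step $k<N/2$, returns an inadmissible plan of cost below $V^*(x_k)$.*

*Proof.* See Appendix B. ∎

In these examples $\Delta=d$. For fixed $r$ and $d$, a budget of $rd$ therefore guarantees $O(\log N)$ rejections, while a budget of $rd-1\geq1$ can force $\Omega(N)$.

When $m+1\ge2rd$, we have $\ln(1/q)-1+q\ge\frac14\ln(1/q)$ and $\ln(3m/(rd))\le3\ln(1/q)$. In that range, and for the horizons in Theorem 7, the bound (6) is optimal up to an absolute constant.

## VI. Application to Legged Systems

Lemmas 3 and 4 and Theorem 6 use neither time invariance nor a terminal controller. They therefore also apply to time-varying tracking problems.

### A. Body and Foot Models

In the quadruped model of [1], the feet affect the body only through the moment arms of the contact forces. Suppose the stance feet are constrained to their reference footholds and both models are discretized by forward Euler. The body then obeys the simple dynamics. The simple constraints are among the complex ones, so (2) holds.

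If the quadratic cost has no cross terms between body and foot variables, the reference lift selects the cheapest point of each fiber. With a global solver, Theorem 6 then reproduces complex MPC for those footholds, including its joint, motor and clearance constraints.

### B. A Guard for Foot Clearance

Guards can be much smaller than violation sets. Let a foot height obey $y_{t+1}=y_t+u_t$, with unconstrained input, stage cost $u_t^2$, and feasible prescribed endpoints. The simple model omits the terrain constraint $y_t\ge h_t$. We claim that the concave corners of the terrain,
$$D=\{t:\ h_{t-1}-2h_t+h_{t+1}<0\},$$
give a 1-guard in every horizon.

Let $[a,b]$ be a maximal violated interval of a minimizer. It contains no complex knot, so stationarity makes the second difference of $y$ vanish there. The function $h-y$ is positive on $[a,b]$ and nonpositive at $a-1$ and $b+1$. At its last maximizer in $[a,b]$ its second difference is negative, so that time belongs to $D$. This proves the claim.

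A triangular obstacle on level ground has one concave corner, whatever its width. By Lemma 4 with $m=1$ and $\beta=2$, a single complex interior knot crosses it with at most $6\Lambda$ inadmissible solves in total. Making every violated knot of a level plan complex would instead use as many knots as the obstacle is wide.

## VII. Discussion

Stability and the rejection bound allow local solvers and inexact templates. Exact optimality requires a relaxation and global solutions. Small guards need not exist: if the simple model is wrong at every knot, $d$ may be of order $N$, and only the stability and cost statements remain informative.

Theorem 6 assumes that disturbances keep the state in $\mathcal X_N$. It bounds the average work, and an individual step may need many solves.

Our bounds count knots and solves, not running time. Computing a violation set still requires evaluating the complex model along the plan, as in [1]. The constants make the bounds relevant mainly to long horizons, and we report no experiments. Theorem 7 covers deterministic schedulers and uses nonconvex constraints.

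## VIII. Conclusion

Under standard terminal conditions, adaptive complexity MPC can be made nominally stable without assuming an admissible schedule and with a hard cap on complex knots. A budget of $rd$ knots competes with every $r$-guard schedule of size $d$, at a cost of logarithmically many rejections per scheduled knot. For deterministic schedulers that learn from returned plans, no smaller budget does so. Whether convexity or randomization lowers this threshold is left open.

## Appendix

### A. Proof of Proposition 1

Take $N=3$, $x=(p,v,\tau)$, and
$$f(x,u)=(p+u,\ u,\ \tau/3),\qquad V_I=|x|^2,\qquad V_T=2p^2+v^2+2\tau^2 .$$
Let $\mathcal U_f=[-500,500]$ and
$$\mathcal X_f=\mathcal X_T=\{|p|\le500,\ |v|\le500,\ -7\le\tau\le504,\ p-\tau\le7.5\}.$$
The input $u_T=-p$ maps $x$ to $(0,-p,\tau/3)\in\mathcal X_T$. It changes $V_T$ by $-p^2-v^2-\frac{16}{9}\tau^2\le-V_I$. The simple model uses the identity reduction and lift and omits only the constraint $p-\tau\le7.5$. The stated assumptions follow.

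Without constraints, the coefficient of $p^2$ in the cost-to-go satisfies $P_0=2$ and $P_{j+1}=1+P_j/(1+P_j)$. With $j+1$ steps remaining, the optimal input multiplies $p$ by $1/(1+P_j)$. Since $P_1=5/3$ and $P_2=13/8$, the three successive multipliers are $8/21$, $3/8$ and $1/3$.

Start from $x_0=(441,0,504)$ with $S_0=S^f=\{1,2\}$, in the notation of [1]. The unique unconstrained optimizers at the first two steps are as follows.

| Step | Predicted $p$ | Predicted $\tau$ | Predicted $p-\tau$ |
|---|---|---|---|
| $k=0$ | $168,\ 63,\ 21$ | $168,\ 56,\ 56/3$ | $0,\ 7,\ 7/3$ |
| $k=1$ | $64,\ 24,\ 8$ | $56,\ 56/3,\ 56/9$ | $8,\ 16/3,\ 16/9$ |

The first plan satisfies every constraint. So $S_0$ is admissible, and the update keeps knot 1 simple at $k=1$. The second plan violates only the omitted constraint at that knot, so it solves the mixed problem. Its first input gives $x_2=(64,-104,56)\notin\mathcal X_f$. ∎

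### B. Proof of Theorem 7

*The system.* Put $L=N/2$ and $M=F+1$. Let $x=(\tau,a,b)$ and
$$f(x,u)=(\tau/2,\ a/2+u,\ u),\qquad V_I=|x|^2,\qquad V_T=2|x|^2,$$
with $\mathcal U_f=[-M,M]$, $\mathcal X_T=[-1,1]\times[-M,M]^2$ and $u_T=0$. For labels $j=1,\dots,M$, define the points
$$\begin{aligned}
p_t&=(2^{N-t},0,0) &&(0\le t\le L),\\
p_{L+1,j}&=(2^{N-L-1},j,j),\\
p_{t,j}&=(2^{N-t},2^{L+1-t}j,0) &&(L+2\le t\le N-1).
\end{aligned}$$

The simple model has dynamics $f$ and input set $\mathcal U_f$. Its state set consists of $\mathcal X_T$ and all these points. The complex state set omits $p_{t,j}$ for $t\in W_j$. Here $W_M=\emptyset$, and the nonempty sets $W_1,\dots,W_F\subseteq\{L+1,\dots,N-1\}$ are chosen below. Assumption 1 holds, and with a global solver the model is optimistic. Take $x_0=p_0$, which lies in $\mathcal X_N$ because $W_M=\emptyset$.

The coordinate $\tau$ acts as a clock, and $b$ records the last input. Every feasible plan of a mixed problem at a step $k<L$ therefore uses zero input before time $L$. It chooses a label $j$ as its input at time $L$, follows $p_{t,j}$ until time $N-1$, and then remains in $\mathcal X_T$. Its violation set is $W_j$.

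For each label the cheapest plan is unique and does not depend on the sets $W_j$. Scaling $(a,b,u)$ by $j'/j<1$ turns a plan with label $j$ into a strictly cheaper one with label $j'$. Thus a solve with complex set $C$ returns the least label $j$ with $W_j\cap C=\emptyset$. The complex optimizer always has label $M$, so it reveals nothing about $W_1,\dots,W_F$.

*The adversary.* Choose disjoint intervals $B_1,\dots,B_d\subseteq\{L+1,\dots,N-1\}$ of length $\ell=\lceil N/(4d)\rceil$. They fit because $d\ell\le N/4+d\le N/2-1$. Maintain candidate sets $K_s\subseteq B_s$, initially $K_s=B_s$.

Answer each of the first $F$ queries $C$ as follows. If $C$ misses some $W_j$ that is already defined, return the least such label. Otherwise define and return the next label $j$. Its set $W_j$ will be a union of at most $r$ intervals in $B_s\setminus C$ for some $s$, and $K_s$ is replaced by $K_s\cap W_j$. We show that this can be done while keeping every $K_s$ nonempty.

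*Case 1: $m<rd$.* Some block contains at most $r-1$ elements of $C$. Take $W_j=B_s\setminus C$ for that block. This set has at most $r$ intervals, and at most $r-1$ candidates are lost. Since $F(r-1)<\ell$, no candidate set is exhausted.

*Case 2: $m\ge rd$.* Put $A=3m/(rd)\ge3$ and $g=\lfloor2m/d\rfloor+1$, so that $r<g\le Ar$. Call a block *light* if it contains at most $2m/d$ elements of $C$. More than $d/2$ blocks are light.

For a light block, $B_s\setminus C$ has at most $g$ intervals. Let $W_j$ consist of the $r$ that contain the most candidates, or all of them if there are fewer than $r$. The new candidate set satisfies
$$|K_s'|\ge\frac rg\big(|K_s|-g\big)\ge\frac{|K_s|}{A}-r .$$
After $i$ uses of the block, at least $\ell A^{-i}-\frac32r$ candidates remain. Since $\ell/(2r)\ge N/(8rd)\ge\sqrt N$, this is positive whenever
$$i\le I:=\left\lfloor\frac{\ln N}{2\ln A}\right\rfloor .$$
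Also $A\le3m\le\sqrt N$, so $I\ge1$ and $I\ge\ln N/(4\ln A)$.

While at most $dI/2$ labels have been defined, some light block has been used fewer than $I$ times, and we use that block. We can therefore define at least $\lceil dI/2\rceil\ge F$ labels.

*Completion.* Set every undefined $W_j$ with $j\le F$ equal to $B_1$. These labels exceed all those returned, so the answers agree with the resulting fixed system. Since the scheduler is deterministic, it makes the same queries on that system.

Form $D$ by choosing one time from each final $K_s$. Every $W_j$ with $j\le F$ meets $D$ and has at most $r$ intervals. Hence $D$ is sufficient and is an $r$-guard at every step $k<L$. Each of the first $F$ answers has a label below $M$, so it is inadmissible and cheaper than the complex optimum. ∎
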